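# THE PRICE OF SHORTLIST EXPANSION IN GRAPH-INDUCED POST-SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph-induced post-screening fits a surrogate by querying the cliques of an interaction graph. That graph depends on a tree decomposition, which is recomputed when the shortlist grows. Calls made earlier may then become useless. We ask how many calls this costs, compared with the best decomposition for the final shortlist. For fixed interaction order $d\ge2$, $R$ rounds, and $r$ final candidates, the optimal deterministic ratio is $\Theta(\min\{R,r^{1-1/d}\})$. In the pairwise case, a shortlist that needs $O(r)$ calls in hindsight can force $\Omega(r^{3/2})$ calls, even with a perfect cache and unlimited computation. If the final shortlist admits bag load $\eta$, the ratio is $\min\{R,r^{1-1/d},\eta^{d-1}\}$ up to logarithmic factors. Knowing the expansion order reduces it to four.

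## 1 INTRODUCTION

A shortlist can be cheap to model and still be expensive to reach. In the post-screening framework of Anonymous (2027), candidate edits have footprints in a graph. A tree decomposition determines which candidates may interact, and each clique of at most $d$ interacting candidates costs one simulator call. When an audit enlarges the shortlist, the system recomputes the decomposition and queries the cliques missing from its cache.

Corollary 15 of that paper charges the union of these clique families and bounds it when they are nested. Its proof notes that a change of decomposition can break nesting. The system therefore faces a choice. Keeping the decomposition lets new candidates crowd its bags, while replacing it abandons cliques already paid for. How close can the total bill stay to the cost of fitting the final shortlist once?

We determine this ratio for deterministic policies. **First**, we show that a few new candidates can repeatedly force a policy to replace or enlarge an expensive bag. **Next**, we construct a nearly optimal decomposition that absorbs new candidates as cheaply as this obstruction allows. **Finally**, we show that local repairs suffice when the bag load is small. Our contributions are:

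1. **A lower bound for every deterministic policy.** For up to $r^{1-1/d}$ rounds, no use of the cache improves the worst-case ratio of refitting from scratch by more than a constant factor.
2. **A matching policy.** The ratio $O_d(r^{1-1/d})$ is achievable for any number of rounds.
3. **The optimal exponent of bag load.** The ratio is $O_d(\eta^{d-1}\log^d r)$, and the exponent $d-1$ cannot be reduced.
4. **The value of advance information.** We find the optimal ratio for every amount of lookahead, up to constants. Randomization alone cannot give a constant ratio.

## 2 RELATED WORK

**Chordal completion and sparse elimination.** Choosing bag shadows amounts to choosing a chordal supergraph (Proposition 1). At $d=2$, the query count is the number of nonzeros in a sparse Cholesky factor. Agrawal et al. (1993) give approximation algorithms for this objective, and Cao and Sandeep (2016) prove hardness of approximation. Luce and Ng (2014) separate it from operation count. Bornstein et al. (1997) give shallow elimination orders for chordal graphs with linear fill and work, the closest precedent for Lemma 4. These results concern one graph. We charge every clique used along a growing sequence of graphs.

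**Dynamic tree decompositions.** Incremental compilation reuses parts of a junction tree after a model changes (Flores et al., 2003). Goranci et al. (2021) maintain $n^{o(1)}$-approximate tree decompositions of bounded-degree graphs. Improving on Korhonen et al. (2023), Korhonen (2025) maintains width $9k+8$ for graphs of treewidth at most $k$, in amortized time $2^{O(k)}\log n$ per update. This implies a call ratio of $2^{O(\eta)}\log r$. We count calls and leave computation free, which permits a polynomial dependence on $\eta$ with a matching lower bound.

**Online and amortized analysis.** Our adversary penalizes the policy's current choice, as in metrical task systems (Borodin et al., 1992). The policies use lowest-common-ancestor closure (Fomin et al., 2012), node splitting (Bayer and McCreight, 1972), rebuilding at geometric sizes (Bentley and Saxe, 1980), and doubling (Chrobak and Kenyon-Mathieu, 2006). These tools are standard. The additional feature here is that a clique, once bought, stays free in every later decomposition.

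## 3 CHARGED EXPANSION UNDER CHANGING DECOMPOSITIONS

### 3.1 Expansion contract

Each candidate $i$ has a nonempty connected footprint $\Psi_i$ in a graph $G_0$. For a tree decomposition $\mathcal T$ of $G_0$, the interaction graph $H_{\mathcal T}(S)$ joins two members of a shortlist $S$ if some bag meets both footprints. The *load* of a bag is the number of shortlisted footprints meeting it. Write $\mathcal C_d(H)$ for the nonempty cliques of $H$ with at most $d$ vertices. Throughout, $d\ge2$ is fixed, and implicit constants may depend on $d$.

Nonempty shortlists $S_1\subseteq\dots\subseteq S_R$ are revealed in turn. After seeing $S_t$, a *policy* chooses any decomposition $\mathcal T_t$. Omitting the single empty-set call, define

$$\mathrm{Calls}=\Big|\bigcup_{t=1}^R\mathcal C_d\big(H_{\mathcal T_t}(S_t)\big)\Big|,\qquad \mathrm{OPT}(S)=\min_{\mathcal T}|\mathcal C_d(H_{\mathcal T}(S))|.$$

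The *touching graph* $J$ joins two candidates if their footprints share a vertex or are joined by an edge of $G_0$. A *completion* of a graph is a chordal supergraph on the same vertices.

**Proposition 1 (Shadows and completions).** *Every $H_{\mathcal T}(S)$ is a completion of $J[S]$, and every completion of $J[S]$ contains some $H_{\mathcal T}(S)$. The smallest achievable maximum bag load is $\mathrm{tw}(J[S])+1$.*

A policy may therefore choose completions directly. Induced subgraphs of chordal graphs are chordal, so $\mathrm{OPT}$ is monotone in $S$.

Let $\rho_d(r,R,\eta)$ be the best worst-case value of $\mathrm{Calls}/\mathrm{OPT}(S_R)$ over deterministic policies. The instances have at most $R$ rounds, and their final shortlists have at most $r$ candidates and admit bag load at most $\eta$. The policy knows these bounds, $G_0$, and the whole library. It does not know which candidates will arrive.

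**Theorem 2 (Price of expansion).** *There are constants $c_d,C_d>0$ such that, for all $r\ge2$ and $R,\eta\ge1$,*

$$c_d\min\{R,\ r^{1-1/d},\ \eta^{d-1}\}\ \le\ \rho_d(r,R,\eta)\ \le\ C_d\min\{R,\ r^{1-1/d},\ \eta^{d-1}\log^d r\}.$$

*In particular, with no restriction on load, the ratio is $\Theta(\min\{R,r^{1-1/d}\})$.*

Choosing an optimal decomposition in each round gives ratio at most $R$. The next three subsections supply the other bounds. All proofs are in Appendix A.

### 3.2 Forced re-querying

**Theorem 3 (Expansion lower bound).** *Let $w\ge d$ and $1\le\ell\le w^{d-1}$ be integers. There is a graph of maximum degree three, with a library of radius-one footprints, that has the following property. For every deterministic policy, some sequence of at most $\ell+1$ shortlists ends with $O(w\ell)$ candidates, admits bag load $O(w)$, and satisfies*

$$\mathrm{OPT}(S_R)=O(w^d),\qquad \mathrm{Calls}=\Omega(\ell w^d).$$

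The graph is a subdivided expander. Every decomposition needs one large bag, which can cut the long paths in many places. The adversary adds $w$ candidates wherever the policy has put this bag, forcing about $w^d$ calls per round. In hindsight, one cuts each path at its least crowded point and pays $O(w^d)$ once.

### 3.3 Size-controlled call budgets

To match this bound, we need a decomposition in which a new candidate disturbs few cheap bags. A *layering* of $S$ is a chain $S=W_0\supseteq W_1\supseteq\cdots$ that is eventually empty. Vertices of $W_i\setminus W_{i+1}$ have *level* $i$. Write $N[C]$ for the closed neighborhood of $C$ in $J[S]$.

**Lemma 4 (Graded layering).** *Put $f_i=(2^{d+2}+1)2^i$. Every shortlist $S$ has a layering such that*

1. *$|N[C]\cap W_i|\le f_i$ for every $i\ge0$ and every component $C$ of $J[S]-W_{i+1}$;*
2. *$\sum_i f_i^{\,d-1}|W_i|=O(\mathrm{OPT}(S))$.*

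An ordering of the vertices defines a completion: eliminate them in turn, each time making the remaining neighbors a clique. Algorithm 1 uses this construction.

> **Algorithm 1** Phased expansion, with $w=\lceil r^{1/d}\rceil$
>
> 1. Start a phase with the current shortlist as its base $S^0$.
> 2. Order $S^0$ by nondecreasing level in a layering from Lemma 4.
> 3. While $|S_t\setminus S^0|\le w$, append new candidates to the order and query the uncached cliques of its completion.
> 4. When a shortlist violates this condition, return to step 1 before querying.

**Theorem 5 (Phased expansion).** *Algorithm 1 uses $O(r^{1-1/d})\cdot\mathrm{OPT}(S_R)$ calls.*

Rebuilding costs $O(\mathrm{OPT})$ per phase. Within a phase, each new vertex or edge of the touching graph costs $O(w^{d-1})$. The choice of $w$ balances these two charges.

### 3.4 Load-controlled call budgets

Theorem 3 needs large bags. When small bags suffice, global rebuilding can be replaced by local splits.

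**Theorem 6 (Local repair).** *Suppose $S_R$ admits bag load at most $\eta$, and $J[S_R]$ has $n\le r$ vertices and $m$ edges. Let $L=\lceil\log_2r\rceil\ge1$. A deterministic policy keeps every bag load at most $72L\eta$ and satisfies*

$$\mathrm{Calls}\le22L\,(72L\eta)^{d-1}(n+m).$$

Every completion contains all vertices and edges of $J[S_R]$, so $n+m\le\mathrm{OPT}(S_R)$. Also $m\le\eta n$. At bounded load, the total number of calls is therefore nearly linear in the shortlist size, whatever the expansion order.

### 3.5 Advance information and randomization

Some audits fix the candidate ranking at the start and decide only when to stop. Others reveal it a little at a time.

**Proposition 7 (Known ranking).** *If the sequence of shortlists is known but the stopping round is not, some policy has used fewer than $4\,\mathrm{OPT}(S_t)$ calls by every round $t$.*

**Corollary 8 (Lookahead).** *Suppose the policy sees the next $a\ge1$ candidates to arrive, and rounds and load are unrestricted. The optimal deterministic ratio is $\Theta(\min\{1+r/a,\ r^{1-1/d}\})$.*

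Thus a preview of up to $r^{1/d}$ candidates changes only the constant, and a constant ratio requires a preview of linear length.

**Proposition 9 (Randomized lower bound).** *For every randomized policy and every $r\ge2$, some sequence fixed in advance has $|S_R|\le r$ and $\mathbb E[\mathrm{Calls}]=\Omega(\log r)\cdot\mathrm{OPT}(S_R)$.*

## 4 CONCLUSION

Changing the decomposition can dominate the cost of exact bag-shadow fitting. For deterministic policies, the worst-case overhead grows linearly with the number of rounds and saturates at $r^{1-1/d}$. Small bag load or a known ranking removes most of it.

Two gaps remain. We do not know whether the logarithms in Theorem 6 are necessary. For randomized policies facing a fixed sequence, we place the ratio only between $\log r$ and $r^{1-1/d}$. Our bounds count simulator calls and do not bound running time. They do not concern the direct-overlap variant of post-screening, whose clique families are always nested.

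# Appendix

## A PROOFS

Write $p=d-1$. A set of size $b$ has at most $b^d$ nonempty subsets of size at most $d$. At most $b^p$ of them contain a given element. We use four standard facts.

- **(F1)** Chordal graphs are exactly the intersection graphs of subtrees of a tree. Each has a *clique tree*, a tree decomposition whose bags are its maximal cliques (Gavril, 1974). In any tree decomposition, each clique lies in a bag, and the bags meeting a connected set form a subtree.
- **(F2)** Given an ordering, the *front* of $v$ consists of $v$ and the later vertices reachable from $v$ by a path whose interior precedes $v$. The elimination graph is a completion, and the later neighbors of $v$ in it are exactly the other members of its front (Rose et al., 1976).
- **(F3)** In a graph of treewidth less than $\eta$, every vertex set $A$ admits a partition $(V_1,Z,V_2)$ of all vertices with $|Z|\le\eta$, no $V_1$–$V_2$ edge, and $|A\cap V_i|\le2|A|/3$ for $i=1,2$ (Cygan et al., 2015, Chapter 7).
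- **(F4)** For every $w$ there is a cubic graph with $O(w)$ vertices and treewidth at least $2w$. Cubic expanders have this property (Grohe and Marx, 2009).

By (F2), each clique of an elimination graph lies in the front of its first vertex. Suppose a layering is eliminated by nondecreasing level. If $v$ has level $i$ and lies in the component $C$ of $J[S]-W_{i+1}$, then

$$\mathrm{front}(v)\subseteq N[C]\cap W_i.\tag{1}$$

This holds because earlier vertices lie outside $W_{i+1}$ and later vertices lie in $W_i$.

### A.1 Shadows and Completions

**Proof of Proposition 1.** The bags meeting a footprint form a subtree, so $H_{\mathcal T}(S)$ is chordal. Two touching footprints meet a common bag. Hence $H_{\mathcal T}(S)\supseteq J[S]$. Replacing each bag by the candidates whose footprints meet it gives a tree decomposition of $J[S]$, so some load is at least $\mathrm{tw}(J[S])+1$.

Conversely, let $(T,\{Y_t\})$ be a clique tree of a completion $H$. Define

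$$I(v)=\{i\in S:v\in\Psi_i\},\qquad X_t=\{v\in V(G_0):I(v)\subseteq Y_t\}.$$

If $u,v$ are equal or adjacent in $G_0$, then $I(u)\cup I(v)$ is a clique of $J[S]$, so some $X_t$ contains both. The nodes whose bags contain $v$ form an intersection of subtrees, or all of $T$ if $I(v)$ is empty. Thus $\mathcal T=(T,\{X_t\})$ is a tree decomposition of $G_0$.

If $\Psi_i$ meets $X_t$, then $i\in Y_t$. Therefore $H_{\mathcal T}(S)\subseteq H$, and $X_t$ has load at most $|Y_t|$. Taking $H$ of minimum clique number finishes the proof. ∎

### A.2 The Lower Bound

#### A.2.1 The instance and its cost in hindsight

Take a cubic graph $\Gamma$ from (F4). Replace each edge $e$ by a path with a set $P_e$ of $\ell$ interior vertices. Call the resulting graph $\Gamma'$ and its $O(w\ell)$ vertices *sites*. Its treewidth is at least $2w$.

Obtain $G_0$ by subdividing each edge of $\Gamma'$ once more. Each site hosts $w+1$ candidates, whose common footprint is the radius-one ball around it. Two candidates touch exactly when their sites are equal or adjacent in $\Gamma'$.

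Our shortlists contain $n_v\ge1$ candidates at each site $v$. Choosing one per site, $H_{\mathcal T}(S)$ induces a completion of $\Gamma'$, which has a clique of size $2w$. Candidates at the same site meet the same bags. Hence

$$\text{for every }\mathcal T,\text{ there are }2w\text{ sites whose shortlisted candidates form a clique of }H_{\mathcal T}(S).\tag{2}$$

**Lemma 10 (Cost in hindsight).** *Let $z_e$ minimize $n_v$ over $P_e$, and put $s=\sum_e n_{z_e}$. Then*

$$\mathrm{OPT}(S)=O\Big(s^d+\sum_v n_v^d\Big),$$

*and $S$ admits bag load at most $\max\{s,\ 5\max_vn_v\}$.*

*Proof.* Put all sites $z_e$ in a central bag. Deleting them from $\Gamma'$ leaves one tree around each vertex of $\Gamma$, with at most $3\ell+1$ sites. Root each tree. For each of its sites, make a bag containing that site, its parent if any, and the three sites $z_e$ adjacent to the tree. Connect these bags as in the tree, and attach the root bag to the central bag. Replacing sites by their candidates gives a tree decomposition of $J[S]$ with the stated bag sizes.

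Making its bags cliques gives a completion. The central bag contributes at most $s^d$ queries. Any other bag contributes at most $5^d\sum n_v^d$, summed over its sites. A site other than the $z_e$ occurs in at most four bags. Each $z_e$ occurs in $O(\ell)$ bags, and $\ell n_{z_e}^d\le\sum_{v\in P_e}n_v^d$. Summing and applying Proposition 1 proves the lemma. ∎

#### A.2.2 Proof of Theorem 3

Let the simulator objective be identically zero, so its answers reveal nothing. Start with one candidate per site. After the policy chooses $\mathcal T_t$, take $2w$ sites as in (2). Let $A_t$ be the $w$ sites among them with smallest $n_v$, and let $B_t$ be the rest. Add one candidate at each site of $A_t$. Stop at the first shortlist for which

$$\Phi:=\sum_v(n_v-1)^d\ge w\ell.$$

*Size and optimum.* Each expansion raises $\Phi$ by at least $w$. There are thus at most $\ell$ expansions, and $|S_R|=O(w\ell)$. Before the last expansion, $\Phi<w\ell\le w^d$, so every $n_v\le w$. The last expansion raises each $n_v$ by at most one. The final multiplicities therefore satisfy $n_v\le w+1$ and $\sum_vn_v^d=O(w\ell)$. Also $s\le|S_R|/\ell=O(w)$. Lemma 10 gives $\mathrm{OPT}(S_R)=O(w^d)$ and load $O(w)$.

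*Calls.* We count pairs $(u,U)$ in which $U$ is a queried $d$-clique and $u\in U$. Consider a round $t<R$ and a site of $A_t$ with current multiplicity $j$. Let $u$ be its newest candidate. Every site of $B_t$ has at least $j$ candidates. Choosing one candidate at each of $p$ sites of $B_t$ gives at least $\binom wpj^p$ queried cliques containing $u$.

The site then receives a newer candidate, so $u$ plays this role in only one round. All counted pairs are therefore distinct. Each clique occurs in at most $d$ pairs, which gives

$$\mathrm{Calls}\ge\frac1d\binom wp\sum_v\sum_{j=1}^{n_v-1}j^p\ge\frac1{d^2}\binom wp\Phi=\Omega(\ell w^d).\qquad∎$$

### A.3 Graded Layerings and Phased Expansion

#### A.3.1 Proof of Lemma 4

Let $H$ be an optimal completion of $J[S]$, with a rooted clique tree $(T,\{Y_t\})$. Let $\mathrm{top}(v)$ be the highest node whose bag contains $v$. Let $D_i$ be the union of the bags of size greater than $2^i$. Put $K=2^{d+1}$, so that $f_i=(2K+1)2^i$.

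*Construction.* Start with $W_0=S$ and $M_0=V(T)$. At stage $i$, give each node $t$ the weight $|\{v\in W_i:\mathrm{top}(v)=t\}|$. Scan $M_i$ from the leaves upward. The *residual set* of $t$ consists of its descendants, including itself, whose paths to $t$ contain no node already marked at this stage. Mark $t$ if its residual set has weight greater than $K2^i$.

Let $M_{i+1}$ be the closure of the marked set under lowest common ancestors, and put

$$W_{i+1}=D_i\cup\bigcup_{t\in M_{i+1}}Y_t.$$

Since $M_i$ is closed under lowest common ancestors, $M_{i+1}\subseteq M_i$. The sets $D_i$ decrease, so $W_{i+1}\subseteq W_i$. Once $2^i\ge|S|$, no node is marked and $W_{i+1}$ is empty.

Marked nodes have disjoint residual sets, so there are at most $|W_i|/(K2^i)$ of them. Taking the closure at most doubles their number. Each bag has at most $2^i$ vertices outside $D_i$. Hence

$$|W_{i+1}|\le|D_i|+2|W_i|/K.\tag{3}$$

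*Property 1.* We show by induction that each component $P$ of $T-M_{i+1}$ has stage-$i$ weight at most $2K2^i$. Weights do not increase between stages. For $i\ge1$, the induction hypothesis therefore bounds the weight of any connected set avoiding $M_i$ by $K2^i$. For $i=0$, such a set is empty. This settles the case in which $P$ avoids $M_i$.

Otherwise $P\cap M_i$ is closed under lowest common ancestors, so one of its nodes $t$ is an ancestor of all the others. The node $t$ was not marked, so its descendants in $P$, including itself, weigh at most $K2^i$. The rest of $P$ is empty or connected, and it avoids $M_i$. It also weighs at most $K2^i$, which completes the induction.

Now let $C$ be a component of $J[S]-W_{i+1}$. The nodes whose bags meet $C$ form a subtree $T_C$. This subtree avoids $M_{i+1}$, and its bags have size at most $2^i$. Each $z\in N[C]\cap W_i$ lies in one of these bags. Either $\mathrm{top}(z)\in T_C$, or $z$ lies in the highest bag of $T_C$. There are at most $2K2^i+2^i=f_i$ such vertices.

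*Property 2.* Let $\Sigma=\sum_i2^{ip}|W_i|$. Since $2^{p+1}/K=1/2$, inequality (3) gives

$$\Sigma\le|S|+2^p\sum_i2^{ip}|D_i|+\Sigma/2.$$

Let $\omega_v$ be the size of the largest bag containing $v$. Then $\sum_i2^{ip}|D_i|\le2\sum_v\omega_v^p$. The vertex $v$ belongs to at least $\sum_{j=0}^p\binom{\omega_v-1}{j}=\Omega(\omega_v^p)$ members of $\mathcal C_d(H)$, and each member has at most $d$ vertices. Thus $\sum_v\omega_v^p=O(\mathrm{OPT}(S))$, and the same bound holds for $\Sigma$. ∎

#### A.3.2 Proof of Theorem 5

By (F2), appending vertices to an ordering does not change the completion on earlier vertices. The clique families within a phase are therefore nested, and it suffices to count the last one. Suppose the phase appends $n'\le w$ vertices, joined to the base by $m'$ edges of $J$.

An appended vertex has a front of size at most $w$. Consider instead a base vertex $v$ of level $i$, in the component $C$ of $J[S^0]-W_{i+1}$. By (1) and Lemma 4, its front has at most $f_i$ base vertices. Let $a_v\le w$ count the appended vertices in its front. Each of them has a neighbor in $C$. Since $C$ has at most $f_i$ vertices of level $i$, each of the $m'$ edges accounts for at most $f_i$ such incidences at this level. Hence

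$$\sum_{v\text{ of level }i}a_v\le f_im'.$$

If $a_v\le f_i$, at most $(2f_i)^p$ cliques start at $v$. Otherwise $f_i<w$, and at most $(2a_v)^p\le2^pw^{p-1}a_v$ cliques start there. Because $\sum_{i:f_i<w}f_i\le2w$, the phase uses at most

$$2^p\sum_if_i^p|W_i|+2^{p+1}w^pm'+w^pn'=O\big(\mathrm{OPT}(S_R)+w^p(n'+m')\big)$$

calls. There are at most $1+r/w$ phases. Each vertex or edge of $J[S_R]$ contributes to $n'+m'$ in at most one phase, so these terms sum to at most $\mathrm{OPT}(S_R)$. The ratio is $O(1+r/w+w^p)=O(r^{1-1/d})$. ∎

### A.4 Local Repair

**Proof of Theorem 6.** Put $B=72L\eta$, and let $S$ be the set of candidates inserted so far. The policy maintains a layering $S=W_0\supseteq\dots\supseteq W_L\supseteq W_{L+1}=\varnothing$ with the following invariant.

> For each $0\le j\le L$, the set $S\setminus W_{j+1}$ is partitioned into level-$j$ *groups* with no edges between them. Each such group $C$ has a *list* $A(C)\supseteq N[C]\cap W_j$. Level $L$ has the single group $S$, with list $W_L$.

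Groups need not be connected, and groups at different levels need not be nested. We use the potential

$$\Pi=\sum_{\text{lists }A}\max\{|A|-B/6,\ 0\}+3\sum_{j=1}^L|W_j|,$$

which is nonnegative and starts at zero. There are four operations.

*Promote $u$ to level $i\le L$.* Add $u$ to $W_1,\dots,W_i$. For each $j\le i$ at which $u$ belongs to a group, write $u$ in that group's list. If $j<i$, also remove $u$ from the group. No other group at that level is adjacent to $u$, so the invariant persists. A promotion writes at most $2L$ list entries and raises $\Pi$ by at most $5L$.

*Insert a candidate $z$.* Promote all its present neighbors to level $L$. Then add $z$ to $W_0,\dots,W_L$ and to the level-$L$ group and list. No group below level $L$ is adjacent to $z$, so the invariant persists. Over the whole run, insertions write at most $2L(n+m)$ entries and raise $\Pi$ by at most $5L(n+m)$.

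*Split a group $C$ of level $j<L$ whose list $A$ has size $a>B$.* By Proposition 1, $J[S]$ has treewidth less than $\eta$. Take $(V_1,Z,V_2)$ from (F3) for $A$. Promote $Z\cap C$ to level $j+1$, and replace $C$ by the two groups $C\cap V_i$ with lists $(A\cap V_i)\cup Z$. The invariant persists because $N[V_i]\subseteq V_i\cup Z$. We regard entries in $A\cap V_i$ as inherited and both copies of $Z$ as newly written.

Each new list has size at most $2a/3+\eta$, and their sizes sum to at most $a+2\eta$. If both exceed $B/6$, replacing $A$ lowers $\Pi$ by at least $B/6-2\eta$. Otherwise it lowers $\Pi$ by at least $a/3-\eta$. Both amounts are at least $B/12=6L\eta$. The promotions add at most $5L\eta$. A split therefore lowers $\Pi$ by at least $L\eta$ and writes at most $2L\eta+2\eta\le4L\eta$ entries.

*Reset at the least $j\in\{1,\dots,L\}$ with $|W_j|>2^{L-j}$.* Empty $W_j,\dots,W_L$. At each level $i\ge j-1$, use the single group $S$ with list $W_i$. This restores the invariant at those levels and leaves lower levels unchanged. By the choice of $j$ and the bound $|W_0|\le2^L$, the only possibly nonempty new list has at most $2\cdot2^{L-j}$ entries. Emptying $W_j$ lowers $\Pi$ by more than $3\cdot2^{L-j}$. The net decrease is at least $2^{L-j}$.

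In each round, insert the new candidates one at a time, then apply splits and resets until neither is available. Each of these repairs lowers $\Pi$ by at least one, so the process stops. Each also writes at most four entries per unit of decrease. The total number of entries written is thus at most

$$2L(n+m)+4\cdot5L(n+m)=22L(n+m).$$

When the repairs stop, $|W_L|\le1$ and every list has size at most $B$. Eliminate by nondecreasing level. By (1) and the invariant, every clique of the completion lies in a list. Proposition 1 then gives a decomposition of load at most $B$.

It remains to count distinct cliques. At the end of a round, each list consists of entries inherited from at most one list of the previous round, together with entries written during this round. Each written entry survives in at most one list. A set that lies in an end-of-round list for the first time must contain one of that list's newly written entries. Each such entry belongs to at most $B^p$ subsets of its list of size at most $d$. Hence $\mathrm{Calls}\le22L(n+m)B^p$. ∎

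### A.5 Proof of the Price of Expansion

The upper bound in Theorem 2 follows by choosing the best of three policies: optimal refitting in each round, Theorem 5, and Theorem 6.

For the lower bound, put $w=\lfloor c\min\{\eta,r^{1/d}\}\rfloor$ and $\ell=\min\{R-1,w^p\}$, where $c>0$ is a small constant. If $w<d$ or $R=1$, the claimed minimum is bounded by a constant, and $\rho_d\ge1$ suffices. Otherwise the instance of Theorem 3 meets all three restrictions and has ratio $\Omega(\ell)$. ∎

### A.6 Advance Information and Randomization

**Proof of Proposition 7.** In round $t$, let $i=\lceil\log_2\mathrm{OPT}(S_t)\rceil$. Take the last shortlist in the known sequence whose optimum is at most $2^i$, and fix an optimal completion for it. Use the restriction of this completion to $S_t$. All rounds with the same $i$ together use at most $2^i$ calls. The total through round $t$ is less than $2^{i+1}<4\,\mathrm{OPT}(S_t)$. ∎

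**Proof of Corollary 8.** Choose an optimal completion for the current shortlist together with the preview. Use its restrictions until a candidate outside it arrives, and then repeat. This uses at most $1+r/a$ completions, each costing at most $\mathrm{OPT}(S_R)$. Theorem 5 supplies the other upper bound.

For the lower bound, take $w=\lfloor cr^{1/d}\rfloor$ and $\ell=\min\{w^p,\lfloor r/(2a)\rfloor\}$. The cases $w<d$ and $\ell=0$ are trivial. Otherwise run the adversary of Theorem 3, but precede each expansion by a round that adds $a$ predetermined candidates on distinct isolated vertices. Whenever the adversary inspects a decomposition, the preview contains only this padding, so the count of calls is unchanged. The padding adds at most $r/2=O(w^d)$ to both the shortlist size and the optimum. For small $c$ the final size is at most $r$, and the ratio is $\Omega(\ell)$. ∎

**Proof of Proposition 9.** Use the instance of Section A.2.1 with $\ell=2^h$ and $w=\ell(h+1)^d$, where $h\ge1$. Call a site *light* if $n_v=1$ and *heavy* if $n_v=h+1$. Initially the vertices of $\Gamma$ are heavy and all other sites are light. Each of $h$ expansions makes a fresh uniformly random half of the light sites in each $P_e$ heavy. One light site survives on every path, so Lemma 10 gives

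$$\mathrm{OPT}(S_R)=O\big(w^d+w\ell(h+1)^d\big)=O(w^d).$$

In each round $t\le h$, select $2w$ sites as in (2). Let $E$ be the event that, in some round, at least $w$ selected sites are heavy. On $E$ we have $\mathrm{Calls}\ge\binom wd(h+1)^d$. If $\Pr(E)\ge1/2$, the expected cost is therefore $\Omega(hw^d)$.

Suppose instead that $\Pr(E)<1/2$. Let $Z_t$ count the selected light sites that turn heavy immediately after round $t$. With probability at least $1/2$, at least $w$ selected sites are light. Given the past, each turns heavy with probability $1/2$, so $\mathbb E Z_t\ge w/4$. The single candidate at such a site lies in at least $\binom wp$ queried $d$-cliques, and a site turns heavy only once. Counting pairs as in Section A.2.2 gives

$$\mathbb E[\mathrm{Calls}]\ge\frac1d\binom wp\sum_{t=1}^h\mathbb E Z_t=\Omega(hw^d).$$

The random sequence is independent of the policy, so some fixed sequence attains this expected cost. Its final size is $2^{O(h)}$. Taking the largest $h$ that fits within $r$ proves the claim, which is trivial for bounded $r$. ∎
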